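# The Gap Between Greedy Subspace Pursuit and the "k+1" Bound: Uniform Recovery Near Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic sensing matrix with $k+1$ rows determines almost every signal matrix with $k$ nonzero rows. Kim and Chung proposed Two-stage orthogonal Subspace Matching Pursuit (TSMP) to approach this bound when the signal rank $r$ is less than $k$. We determine how close it comes when the rank defect $d=k-r\ge1$ is small. We consider noiseless measurements from a real $m\times n$ Gaussian matrix, with $2k\le n\le k^{O(1)}$ and with both $d$ and $m-k$ of order $o(k)$. Let $H=\ln\binom nk$. The overhead $m-k$ has a sharp threshold at $\sqrt{8H/\ln(H/d^2)}$ when $d=o(\sqrt H)$, and at $4d$ when $\sqrt H=o(d)$. In between, the required overhead has order $d$. With high probability, TSMP recovers every row-nondegenerate signal above the threshold and fails on an open set of signals below it. For $n=k^a$ with $a>1$, losing one unit of rank therefore raises the overhead from $1$ to about $\sqrt{8(a-1)k}$. We also prove a bound for every real matrix of Kruskal rank above $k$ and every $r<k$: the one-stage algorithm OSMP needs at least of order $k\ln(n/k)/\ln k$ measurements to recover almost all signals.

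## I. Introduction

### A. Multiple measurement vector problem

In joint sparse recovery one observes $Y=\Phi X_0$, where $\Phi\in\mathbb R^{m\times n}$ is known and $X_0$ has $k$ nonzero rows and rank $r$. The task is to find the set $\Omega$ of nonzero rows. The signal then follows by least squares.

### B. $l_0$ bound and "k+1" bound

Suppose that any $m$ columns of $\Phi$ are independent. Every signal of rank $r$ is then identifiable once $m\ge 2k-r+1$, which is the $l_0$ bound [2]. If a null set of signals on each support may be discarded, $m=k+1$ suffices at every rank [3, Section 2.2]. Kim and Chung [1] call the latter the "$k+1$" bound. Both statements concern one matrix and all supports at once.

### C. Greedy schemes for approaching the "k+1" bound

At full rank $r=k$, the "$k+1$" bound is attained by MUSIC and by the greedy algorithm RA-ORMP [2]. Without noise, RA-ORMP coincides with Orthogonal Subspace Matching Pursuit (OSMP) [4]. For $r<k$ it is enough to find $k-r$ correct indices, after which MUSIC supplies the rest [4], [5].

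OSMP stops after $k$ selections, so one mistake is fatal. TSMP [1] continues for $m-1$ selections and then prunes. Its simulated performance on random signals passes below the $l_0$ bound and moves quickly toward $k+1$ as the rank grows. Kim and Chung also compare the least $m$ at which the two algorithms recover uniformly, but do not determine either quantity. We study these quantities near full rank, where the prospects of reaching $k+1$ are best.

### D. Comparison to earlier results

The Gaussian guarantee for TSMP in [1] requires $m>2k$. For OSMP with unit-norm columns, Kim, Wang, Nguyen and Shim [6] improved the restricted isometry condition of [1] to
$$\delta_{k+1}<\frac{\sqrt r}{\sqrt{k+r/4}+\sqrt{r/4}}.$$
This gives uniform recovery from $O(k\ln(n/k))$ measurements when $r$ is proportional to $k$. It does not apply to Gaussian matrices with $m=k+o(k)$, for which the largest eigenvalue of a normalized $k$-column Gram matrix tends to $4$. The guarantees of Blanchard and Davies [7] concern random signals.

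On the negative side, the single-vector case has been studied most. There are necessary conditions for a given support [8], [9], matrices showing that isometry conditions are tight [10], and impossibility results for random matrices [11]. Extra iterations are known to help in that case [12]. We know of no earlier uniform threshold for TSMP, and of no earlier lower bound that separates OSMP at rank $k-1$ from the "$k+1$" bound for all matrices.

### E. Our contributions

Write $d=k-r$ and $H=\ln\binom nk$. The first two results assume a real Gaussian matrix, no noise, $2k\le n\le k^{O(1)}$, $1\le d=o(k)$ and $m-k=o(k)$.

- We find the order of the overhead $m-k$ that TSMP needs for uniform recovery. We also find its leading constant, except when $d$ is comparable to $\sqrt H$. The answers are the same for recovery of almost all signals.
- The overhead is always at least of order $\sqrt{k/\ln k}$, and at least $(4-o(1))d$. Thus TSMP reaches neither the "$k+1$" bound nor the $l_0$ bound in this regime.
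- We give a lower bound for OSMP that holds for every real matrix of Kruskal rank above $k$. For $n=k^a$ with fixed $a\ge10$ and bounded $d\ge1$, OSMP with the best matrix needs overhead $\Theta(k)$. TSMP with a Gaussian matrix needs only $\Theta(\sqrt k)$.

### F. Organization of this paper

Sections II–IV give the notation, the formulation and the algorithms. Section V states the results, and Sections VI and VII discuss them. The proofs are in the appendices.

## II. Notation

The columns of $\Phi$ are $\phi_1,\dots,\phi_n$. For an index set $\Gamma$, $\Phi_\Gamma$ is the corresponding submatrix and $R_\Gamma$ is its range. The rows of $X_0$ indexed by $\Omega$ form $X_0^\Omega$. The orthogonal projection onto a subspace $U$ is $P_U$, and $W\ominus U$ is the orthogonal complement of $U$ within $W$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\chi_q^2$ is a chi-square variable with $q$ degrees of freedom. An index is *true* if it lies in $\Omega$ and *false* otherwise. We put
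$$d=k-r,\qquad s=m-k,\qquad H=\ln\binom nk .$$
Limits are taken as $k\to\infty$. "With high probability" means with probability $1-o(1)$.

## III. Formulation: uniform recovery

The selections depend on $Y$ only through its range $V$, so we take $X_0$ to have $r$ columns. The signal is *row-nondegenerate* if any $r$ rows of $X_0^\Omega$ are independent. Such matrices form an open subset of $\mathbb R^{k\times r}$ of full measure.

**Definition III.1.** Fix $\Phi$. An algorithm *succeeds uniformly* if it recovers every row-nondegenerate signal on every support of size $k$, however ties are resolved. It *fails on an open set* if, for some support $\Omega$, it fails for all $X_0^\Omega$ in a nonempty open subset of $\mathbb R^{k\times r}$, however ties are resolved.

Failure on an open set rules out recovery of almost all signals.

**Assumption G.** The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables, $d\ge1$, $s\ge1$, and $2k\le n\le k^a$ for a fixed $a$.

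Under Assumption G, almost surely any set of at most $m$ columns is independent. Moreover,
$$k\ln2\le k\ln(n/k)\le H\le k\ln(en/k)=O(k\ln k).\tag{1}$$
Rescaling columns does not affect Definition III.1. Our Gaussian results therefore cover the model $U(\Phi)$ of [1], in which the column directions are independent and uniform.

## IV. Algorithm description

Both algorithms start from $\Gamma=\emptyset$ and repeatedly add an index $j\notin\Gamma$ of least cost
$$c_j(\Gamma)=\frac{\operatorname{dist}^2(\phi_j,\,V+R_\Gamma)}{\operatorname{dist}^2(\phi_j,\,R_\Gamma)}.\tag{2}$$
This is the routine submp of [1], whose squared score equals $1-c_j(\Gamma)$.

OSMP returns its first $k$ selections. TSMP makes $m-1$ selections, solves least squares on them, and keeps the $k$ rows of largest norm. When the selected columns are independent, TSMP succeeds exactly when they include $\Omega$. It can therefore absorb $s-1$ false selections, but not $s$.

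## V. Performance limits

### A. Thresholds for TSMP

When $d=o(\sqrt H)$, define
$$\Lambda=\ln(H/d^2),\qquad s_0=\sqrt{8H/\Lambda}.$$

**Theorem V.1.** *Suppose that Assumption G holds and $d+s=o(k)$. Fix $\epsilon\in(0,1)$. With high probability, TSMP succeeds uniformly under either of the following conditions:*

*(a) $d=o(\sqrt H)$ and $s\ge(1+\epsilon)s_0$;*

*(b) $s\ge(4+\epsilon)d+C_\epsilon\sqrt H$, where $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* See Appendix A.

**Theorem V.2.** *Suppose that Assumption G holds and $d+s=o(k)$. Fix $\epsilon\in(0,1)$. With high probability, TSMP fails on an open set under either of the following conditions:*

*(a) $d=o(\sqrt H)$ and $s\le(1-\epsilon)s_0$;*

*(b) $s\le(4-\epsilon)d$.*

*Proof.* See Appendix B.

The table summarizes the two theorems. Its first line is the known full-rank case [2].

| Rank defect | Overhead of the $l_0$ bound | Overhead needed by TSMP |
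|---|---|---|
| $d=0$ | $1$ | $1$ |
| $1\le d\ll\sqrt H$ | $d+1$ | $(1+o(1))\sqrt{8H/\ln(H/d^2)}$ |
| $d=\Theta(\sqrt H)$ | $d+1$ | $\Theta(d)$ |
| $\sqrt H\ll d\ll k$ | $d+1$ | $(4+o(1))d$ |

**Remark V.2.1.** Let $r=k-1$. The threshold is $m=k+(1+o(1))\sqrt{8(a-1)k}$ for $n=k^a$ with $a>1$, and $m=k+(4+o(1))\sqrt{k/\log_2k}$ for $n=2k$. The $l_0$ bound is $k+2$ in both cases.

### B. Limits for OSMP

**Theorem V.3.**

*(a) Let $k\ge3$ and $1\le r<k<n$. Let $\Phi\in\mathbb R^{m\times n}$ be any matrix in which every $k+1$ columns are independent. If*
$$m<\left\lfloor\frac{k+1}4\right\rfloor\frac{\ln(n/k)}{2\ln k},\tag{3}$$
*then on some support there is a nonempty open set of signals for which the first selection is false, however ties are resolved.*

*(b) Fix $\epsilon,c>0$. Under Assumption G, if $d\le k^{1-c}$ and $s=\lceil(2+\epsilon)H/\ln(k/d)\rceil$, then OSMP succeeds uniformly with high probability.*

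*Proof.* See Appendix C.

**Remark V.3.1.** Part (a) also applies to SA-MUSIC+OSMP [4], which retains the first selection. It applies to TSMP at $m=k+1$ as well, since there is then no spare selection. If $k\ge27$ and $n\ge k^{10}$, the right side of (3) is at least $9(k-2)/8>k+1$. For these parameters, no matrix of Kruskal rank above $k$ lets any of the three algorithms attain the "$k+1$" bound at a rank $r<k$.

## VI. Discussion

### A. Origin of the square root

After $t$ false selections, the span of the true and selected columns has codimension $s-t$. For small $d$, a further mistake requires a column unusually close to this span, and the exponent of that probability is roughly proportional to $s-t$. One mistake defeats OSMP. Defeating TSMP takes $s$ mistakes, whose exponents add up to a quantity quadratic in $s$. The threshold occurs where this sum equals the entropy $H$ of the support. The main work, in Appendix B, is to show that such a chain of mistakes exists and that the algorithm follows it.

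### B. Comparison to the experiments

The simulations in [1] draw supports and signals at random. Theorem V.2 is consistent with them, since the failing sets may be small and, in part (a), the failing supports may be rare. It shows that in our regime the observed gain over the $l_0$ bound does not extend to uniform or almost-everywhere recovery.

### C. Scope

The lower bounds concern the greedy rule (2). For bounded $d$, trying all $d$-subsets before applying MUSIC attains the $l_0$ bound for row-nondegenerate signals in polynomial time. We have not determined the constant for $d=\Theta(\sqrt H)$. We also leave open whether a designed matrix lets TSMP improve on the Gaussian overhead, beyond the case excluded in Remark V.3.1.

## VII. Conclusion

For noiseless Gaussian measurements with $2k\le n\le k^{O(1)}$, TSMP recovers uniformly from $k+o(k)$ measurements whenever the rank defect is $o(k)$. Its overhead nevertheless jumps from $1$ to $k^{1/2+o(1)}$ as soon as one unit of rank is lost. For $n=k^a$ with $a\ge10$ and bounded positive defect, the second stage reduces the overhead from order $k$, which OSMP cannot avoid by matrix design, to order $\sqrt k$.

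## Appendix A: Proof of Theorem V.1

### 1) A bound for runs with spare selections

In this step assume only Assumption G, $m=O(k)$, $1\le b\le s$ and $d+b=o(k)$. Let $\mathbb P_b$ be the probability that, for some row-nondegenerate signal and some resolution of ties, the first $k+b-1$ selections do not include all of $\Omega$. We claim that
$$\mathbb P_b\le o(1)+e^Hn^b\prod_{q=s-b+1}^{s}\mathbb P(\chi_q^2\le D)\tag{4}$$
for a deterministic
$$D=(1+o(1))\left[\sqrt d\,\bigl(1+\sqrt{m/k}\bigr)+2\sqrt{H/k}\right]^2=O(d+\ln k).\tag{5}$$

A failing run makes at least $b$ false selections. Let $j_1,\dots,j_b$ be the first $b$, and let $\Gamma$ be the set held just before $j_t$ is selected.

Suppose that $|\Gamma\cap\Omega|\ge d$. The at most $r$ rows indexed by $\Omega\setminus\Gamma$ are independent, so $V+R_\Gamma=R_{\Omega\cup\Gamma}$. This is the augmentation principle of [4], [5]. The indices in the nonempty set $\Omega\setminus\Gamma$ then have cost zero. But $j_t$ has positive cost, because $|\Omega\cup\Gamma\cup\{j_t\}|=k+t\le m$. This contradiction shows that $|\Gamma|<d+b$.

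We bound the best true cost by averaging, as in [4], [6]. Work on the event of Lemma D.1, with $K_h$ as defined there. Since $R_\Omega\ominus V$ has dimension $d$,
$$\min_{i\in\Omega\setminus\Gamma}c_i(\Gamma)\le\frac{\sum_{i\in\Omega}\operatorname{dist}^2(\phi_i,V)}{\sum_{i\in\Omega}\operatorname{dist}^2(\phi_i,R_\Gamma)}\le\frac{K_d}{\|\Phi_\Omega\|_F^2-K_{d+b}}=(1+o(1))\frac{K_d}{km}.$$
The cost of $j_t$ is no larger, and its denominator is at most $(1+o(1))m$. Hence
$$\operatorname{dist}^2\bigl(\phi_{j_t},R_{\Omega\cup\{j_1,\dots,j_{t-1}\}}\bigr)\le D\qquad(1\le t\le b).$$
For fixed $\Omega,j_1,\dots,j_b$, these squared distances are independent, with laws $\chi^2_{s-t+1}$. A union bound gives (4).

### 2) Part (a)

We have $\Lambda\to\infty$ and
$$\ln(s_0/d)=\tfrac12(\Lambda-\ln\Lambda+\ln8)=(\tfrac12+o(1))\Lambda.\tag{6}$$
If $d<\ln^2k$, then $\Lambda\sim\ln k$, so factors polynomial in $\ln k$ do not affect (6). It follows from (5) that $\ln(s/(e^2D))\ge(\frac12-o(1))\Lambda$.

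Lemma D.2 and the inequality $q\ln(s/q)\le s/e$ give
$$\prod_{q=1}^s\mathbb P(\chi_q^2\le D)\le\prod_{q=1}^s\left(\frac{eD}q\right)^{q/2}\le\exp\left(-\frac{s^2}4\ln\frac s{e^2D}\right).$$
With $b=s$, the logarithm of the second term in (4) is at most $H+s\ln n-(1-o(1))s^2\Lambda/8$. This tends to $-\infty$, since $s^2\Lambda/8\ge(1+\epsilon)^2H$ and $\ln n=o(s)$.

### 3) Part (b)

Since $m/k\to1$, (5) gives $D\le(4+\epsilon/2)d+O(\ln k)$. Thus $D\le(1-2\eta)s$ for large $k$, with $\eta>0$ depending only on $\epsilon$. At least $\eta s$ of the integers $q\le s$ satisfy $q\ge(1-\eta)s$. By Lemma D.2, their factors in (4) have product at most $e^{-c_\epsilon s^2}$ for some $c_\epsilon>0$. Taking $b=s$ and $C_\epsilon^2=2/c_\epsilon$ completes the proof. ∎

## Appendix B: Proof of Theorem V.2

### 1) A criterion for failure

Fix $\Omega$. For sets $\Gamma$ of false indices and false $j\notin\Gamma$, define the reduced cost
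$$\bar c_j(\Gamma)=\frac{\operatorname{dist}^2(\phi_j,R_{\Omega\cup\Gamma})}{\operatorname{dist}^2(\phi_j,R_\Gamma)}.$$
It does not depend on the signal. Let $j_1,\dots,j_s$ be distinct false indices, and put $F_t=\{j_1,\dots,j_t\}$ and $F=F_s$. Suppose that:

- **(F1)** For each $t$, the index $j_t$ is the unique minimizer of $\bar c_j(F_{t-1})$.
- **(F2)** Some $d$-dimensional subspace $U\subseteq R_\Omega\cap R_F^\perp$ satisfies $\|P_U\phi_i\|^2/\|\phi_i\|^2>\bar c_{j_t}(F_{t-1})$ for all $i\in\Omega$ and all $t$.

Then TSMP fails on an open set. To see this, choose a signal with $V=R_\Omega\ominus U$. For $\Gamma\subseteq F$, the space $R_{\Omega\cup\Gamma}$ is the orthogonal sum of $V+R_\Gamma$ and $U$. Therefore
$$\operatorname{dist}^2(\phi_j,V+R_\Gamma)=\operatorname{dist}^2(\phi_j,R_{\Omega\cup\Gamma})+\|P_U\phi_j\|^2 .$$
A false index has $c_j\ge\bar c_j$, with equality on $F$. A true index has $c_i\ge\|P_U\phi_i\|^2/\|\phi_i\|^2$. So the first $s$ selections are $j_1,\dots,j_s$, each by a strict margin. The matrices $[Y,\Phi_{F_t}]$ have full column rank, so the costs are continuous in $X_0^\Omega$ near this signal. The same selections are made throughout a neighborhood.

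### 2) Part (b)

The case $d<\ln^2k$ follows from part (a), so assume $d\ge\ln^2k$. Fix any $\Omega$ and define $j_1,\dots,j_s$ by successively minimizing the reduced cost. The minimizers are almost surely unique, so (F1) holds.

With high probability, every false column satisfies
$$\operatorname{dist}^2(\phi_j,R_\Omega)\le(\sqrt s+2\sqrt{\ln n})^2=s+o(d).$$
Fix a set $\Omega'$ of $k$ false indices. By Lemma D.1, whenever $|\Gamma|<s$,
$$\sum_{j\in\Omega'}\operatorname{dist}^2(\phi_j,R_\Gamma)\ge\|\Phi_{\Omega'}\|_F^2-K_s=(1-o(1))k^2 .$$
Some available false index therefore has denominator at least $(1-o(1))k$. Hence $\bar c_{j_t}(F_{t-1})\le(4-\epsilon+o(1))d/k$ for all $t$.

The space $R_\Omega\cap R_F^\perp$ depends on $\Phi_\Omega$ only through $R_\Omega$. Lemma D.4 supplies $U$ with $\|P_U\phi_i\|^2\ge(4-\epsilon/2)d$ for all $i\in\Omega$. Since $\|\phi_i\|^2=(1+o(1))k$, (F2) follows.

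### 3) Part (a): definition of a trap

We find a suitable support by the second moment method. Let $c_0$ be the constant of Lemma D.4. Put $\gamma=c_0$ if $d<\ln^2k$, and $\gamma=3d$ otherwise. Define
$$\lambda=\frac\gamma{5s_0},\qquad q_t=s-t+1,\qquad\tau_t=\lambda q_t\,n^{-6/q_t},\qquad\delta=C_1\frac{\sqrt k+s}k ,$$
where $C_1$ is an absolute constant chosen below. By (6) and the sentence following it, $\ln(1/\lambda)=(\frac12+o(1))\Lambda$. In particular $\lambda\to0$, and also $\delta\to0$. For $c>0$, the derivative of $q\mapsto qe^{-c/q}$ lies in $[0,1]$, so
$$\tau_{t-v}\le\tau_t+\lambda v,\qquad\tau_t\le\lambda s.\tag{7}$$

Given $\Omega$ and $j_1,\dots,j_s$, let
$$N_t=R_{\Omega\cup F_{t-1}}^\perp,\qquad E_t=R_\Omega\cap R_{F_{t-1}}^\perp .$$
Almost surely these have dimensions $q_t$ and $k-t+1$. Let $\mathcal A_t$ be the event that $f=\phi_{j_t}$ satisfies
$$\|P_{N_t}f\|^2\le\tau_t,\tag{8}$$
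$$\|P_{E_t}f\|^2\ge(1-\delta)k,\qquad\|f\|^2\le(1+\delta)k,\tag{9}$$
$$\|P_{N_{t'}}f\|^2>(1+3\delta)\tau_{t'}\quad\text{for all }t'<t.\tag{10}$$
We call $(\Omega,j_1,\dots,j_s)$ a *trap* if $\mathcal A=\bigcap_t\mathcal A_t$ occurs. In a trap, once $\delta\le1/3$,
$$\bar c_{j_t}(F_{t-1})\le\frac{\tau_t}{(1-\delta)k}<\bar c_{j_u}(F_{t-1})\qquad(u>t).\tag{11}$$
Thus the indices in $F$ are preferred in the prescribed order.

### 4) Probability of a trap

Condition on $\Phi_\Omega$ and $\Phi_{F_{t-1}}$. Put $x=\|P_{N_t}f\|^2$, and let $g_v$ be the coordinate of $f$ along the line $N_{t-v}\ominus N_{t-v+1}$, for $1\le v<t$. The variables $x,g_1,\dots,g_{t-1}$ and the projections of $f$ on $E_t$ and $R_\Omega\ominus E_t$ are independent. Also,
$$\|P_{N_{t-v}}f\|^2=x+g_1^2+\dots+g_v^2 .$$
So the conditional probability $\pi_t$ of $\mathcal A_t$ is deterministic. With $p_t=\mathbb P(\chi^2_{q_t}\le\tau_t)$, we claim that
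$$\pi_t\ge\kappa p_t,\qquad\kappa=\exp\bigl(-C_2(1+s^2/k)\bigr),\tag{12}$$
for an absolute constant $C_2$.

By the strong law of large numbers there is an absolute $B>0$ such that, with probability at least $1/2$,
$$(v-1)/2-B\le g_2^2+\dots+g_v^2\le2v+B\quad\text{for all }v.$$
Put $\mu=3\delta s+B+2$, and impose three further independent conditions:

- $\tau_t-1<x\le\tau_t$. This has probability at least $p_t/2$ by Lemma D.2.
- $\mu\le g_1^2\le4\mu$, if $t>1$. This has probability at least $e^{-2\mu}$.
- $\|P_{E_t}f\|^2\ge k-s-3\sqrt k$ and $\|P_{R_\Omega}f\|^2\le k+3\sqrt k$. This has probability at least $1/2$ by Chebyshev's inequality.

These conditions give (8). They also give $\|P_{N_{t-v}}f\|^2>\tau_t+v/2+3\delta s$, which implies (10) by (7). Finally $\|P_{N_1}f\|^2\le15s+5B+8$ for large $k$, so (9) holds for a sufficiently large absolute $C_1$. Since $\mu=O(1+s^2/k)$, (12) follows.

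Lemma D.2 gives $p_t\ge(\lambda/5)^{q_t/2}n^{-3}$. Hence $\Pi=\mathbb P(\mathcal A)=\prod_t\pi_t$ satisfies, for large $k$,
$$\ln\frac1\Pi\le\frac{s(s+1)}4\ln\frac5\lambda+3s\ln n+C_2s\left(1+\frac{s^2}k\right)\le(1-\epsilon)H.\tag{13}$$
Indeed, the first term is at most $((1-\epsilon)^2+o(1))H$. The others are $o(k)$, since $s=O(\sqrt{k\ln k})$.

### 5) Second moment

Fix $\theta\in(0,1/4)$ with $\theta(7+3\ln(e/\theta))\le\epsilon/2$. Reserve disjoint index sets $J_1,\dots,J_s$, each of size $M=\lfloor\theta n/s\rfloor$, and let $J_0$ contain the remaining indices. Let $Z$ count the traps with $\Omega\subseteq J_0$ and $j_t\in J_t$ for all $t$. Then $\mathbb EZ^2/(\mathbb EZ)^2$ is the average of $\mathbb P(\mathcal A\cap\mathcal A')/\Pi^2$ over pairs of candidates, where primes refer to the second candidate. Write $h=|\Omega'\setminus\Omega|$.

*Pairs with $h\le\theta k$.* By (1), the number of available supports is at least $(1-2\theta)^ke^H\ge e^{(1-6\theta)H}$. For each $\Omega$, the number of $\Omega'$ with $h\le\theta k$ is at most
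$$(e/\theta)^{\theta k}\bigl(en/(\theta k)\bigr)^{\theta k}\le e^{\theta(1+3\ln(e/\theta))H}.$$
These pairs form a fraction at most $e^{-(1-\epsilon/2)H}$ of all pairs. Each contributes at most $1/\Pi$. By (13), their contribution to the average is at most $e^{-\epsilon H/2}$.

*Pairs with $h>\theta k$.* Given the common columns, $N_1$ and $N_1'$ are independent uniform $s$-dimensional subspaces of $R_{\Omega\cap\Omega'}^\perp$, which has dimension $h+s$. Let $\Delta=\Delta(N_1,N_1')$ be as in Lemma D.5. That lemma gives, for large $k$,
$$(\mathbb E\Delta^s)^{1/s}\le\exp\bigl(s^2/(\theta k)\bigr).\tag{14}$$

Reveal the columns in $J_0,J_1,\dots,J_s$ in this order. If $j_t\ne j_t'$, the conditional probability of $\mathcal A_t\cap\mathcal A_t'$ is $\pi_t^2$. If $j_t=j_t'$, keep only condition (8) from each event. Since $N_t\subseteq N_1$ and $N_t'\subseteq N_1'$, Lemma D.5 and (12) bound the conditional probability by $\Delta p_t^2\le\kappa^{-2}\Delta\pi_t^2$.

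In the average over candidates, the coincidences $j_t=j_t'$ are independent and each has probability $1/M$. For fixed $\Omega,\Omega'$, the average is therefore at most
$$\mathbb E\left(1+\frac{\Delta}{\kappa^2M}\right)^s\le\left(1+\frac{(\mathbb E\Delta^s)^{1/s}}{\kappa^2M}\right)^s\le\exp\left(C\frac{s^2}n\,e^{Cs^2/k}\right).$$
Here we used Minkowski's inequality, (12) and (14), and $C$ depends only on $\theta$. Put $y=n/k\ge2$. By (1), $s^2/k\le8\ln(ey)/\Lambda$, so the last exponent is at most
$$\frac{8C}\Lambda\cdot\frac{(ey)^{8C/\Lambda}\ln(ey)}y=O(1/\Lambda)=o(1).$$

Thus $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with high probability.

### 6) From a trap to a failure

Call a trap *spoiled* if either of the following holds:

- **(S1)** $\|P_{N_t}\phi_j\|^2\le4\tau_t$ for some $t$ and some $j\notin\Omega\cup F$.
- **(S2)** No $d$-dimensional $U\subseteq R_\Omega\cap R_F^\perp$ has $\min_{i\in\Omega}\|P_U\phi_i\|^2\ge\gamma$.

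Condition on a given candidate being a trap. The columns outside $\Omega\cup F$ remain independent Gaussians. By Lemma D.2, (S1) has conditional probability at most $n\sum_t(4e\lambda)^{q_t/2}n^{-3}\le1/n$.

The matrix $\Phi_\Omega$ also remains standard Gaussian, because $\mathbb P(\mathcal A\mid\Phi_\Omega)=\Pi$. The event $\mathcal A$ depends on $\Phi_\Omega$ only through its range. So the conditional law is invariant under $\Phi_\Omega\mapsto\Phi_\Omega O$ for orthogonal $O$. By Lemma D.4, (S2) has conditional probability $o(1)$.

The expected number of spoiled traps is therefore $o(\mathbb EZ)$. By Markov's inequality and Step 5, an unspoiled trap exists with high probability. We may also assume that $\|\phi_j\|^2\le2k$ for all $j$.

In this trap, (11) gives $\bar c_{j_t}(F_{t-1})\le1.5\tau_t/k$, and the later members of $F$ have larger reduced cost. False indices outside $F$ have reduced cost above $2\tau_t/k$. This proves (F1). Finally $1.5\tau_t/k\le0.3\gamma/k<\gamma/(2k)$, which proves (F2). ∎

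## Appendix C: Proof of Theorem V.3

### 1) Part (a)

Normalize the columns, and suppose that no such open set exists. By continuity, for every support $\Omega$, every $j\notin\Omega$ and every $r$-dimensional $V\subseteq R_\Omega$,
$$\min_{i\in\Omega}\operatorname{dist}(\phi_i,V)\le\operatorname{dist}(\phi_j,V).\tag{15}$$
Let $\nu_j=\min_{i\ne j}\operatorname{dist}(\phi_j,\mathbb R\phi_i)>0$, attained at the index $j^*$. We first show that
$$\rho:=\operatorname{dist}(\phi_j,R_\Omega)\ge\frac{\nu_j}{k+1}.\tag{16}$$

Choose a line $Q\subseteq R_\Omega$ containing $P_{R_\Omega}\phi_j$, and let $v_i=\phi_i-P_Q\phi_i$ for $i\in\Omega$. If some $v_i=0$, then $\rho\ge\nu_j$. Otherwise apply Lemma D.3 to the $k$ unit vectors $v_i/\|v_i\|$. Their signed sum has norm at most $k$. Normalizing it gives a unit vector $u\in R_\Omega\ominus Q$ with $|\langle u,\phi_i\rangle|\ge\|v_i\|/k$ for all $i\in\Omega$.

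Since $1\le r<k$, we can choose $V$ with $Q\subseteq V\subseteq R_\Omega\ominus\mathbb Ru$. Then $\operatorname{dist}(\phi_j,V)=\rho$, so (15) gives an $i$ with $\|v_i\|\le k\rho$. The sine of the angle between lines satisfies the triangle inequality. Hence $\nu_j\le\rho+k\rho$, which is (16).

We finish with a volume argument of the kind used in [18]. In the graph with edges $\{j,j^*\}$, every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Take a color class $J$ with $|J|\ge n/3$. For $j\in J$ define the unit vector
$$w_j=\bigl(\phi_j-\langle\phi_j,\phi_{j^*}\rangle\phi_{j^*}\bigr)/\nu_j .$$

Let $h=\lfloor(k+1)/4\rfloor$. Take distinct $h$-subsets $S,S'$ of $J$ and an index $j\in S\setminus S'$. Since $i^*\notin J$ for $i\in J$, the difference $\sum_{i\in S}w_i-\sum_{i\in S'}w_i$ equals $\phi_j/\nu_j$ plus a combination of at most $4h-1\le k$ other columns. By (16), its norm is at least $1/(k+1)$. All these sums lie in the ball of radius $h$ in $\mathbb R^m$. Comparing volumes and using $k\ge3$,
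$$(n/k)^h\le\binom{|J|}h\le\bigl(1+2h(k+1)\bigr)^m\le k^{2m}.$$
This contradicts (3).

### 2) Part (b)

By (1), $k/\ln k\le s=O(k)$. Then (5) gives $\ln(s/(eD))\ge(1-o(1))\ln(k/d)$. Apply (4) with $b=1$ to obtain
$$\mathbb P_1\le o(1)+e^Hn(eD/s)^{s/2}\le o(1)+ne^{-(\epsilon/2-o(1))H}=o(1).\qquad∎$$

## Appendix D: Proof of lemmas

**Lemma D.1.** *Let $K_h=\max_{|\Omega|=k}\sum_{i\le h}\sigma_i^2(\Phi_\Omega)$. Under Assumption G, with high probability, $\|\phi_j\|^2=(1+o(1))m$ uniformly in $j$, and*
$$\sqrt{K_h}\le\sqrt h\,(\sqrt m+\sqrt k)+2\sqrt H\qquad(1\le h\le k).$$

*Proof.* The first claim follows from Gaussian concentration and $\ln n=o(m)$. The function $(\sum_{i\le h}\sigma_i^2)^{1/2}$ is 1-Lipschitz in the Frobenius norm, and its mean is at most $\sqrt h(\sqrt m+\sqrt k)$ [17]. It exceeds its mean by $2\sqrt H$ with probability at most $e^{-2H}$. Sum over $h$ and the $e^H$ supports. ∎

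**Lemma D.2.** *For $0<x\le1$,*
$$(x/5)^{q/2}\le\mathbb P(\chi_q^2\le xq)\le(xe^{1-x})^{q/2}.$$
*The upper bound $(ex)^{q/2}$ holds for all $x>0$. If $\tau\le q/8$, then $\mathbb P(\chi_q^2\le\tau-1)\le\frac12\mathbb P(\chi_q^2\le\tau)$.*

*Proof.* The upper bounds follow from Chernoff's inequality. For the lower bound, require each of the $q$ Gaussian coordinates to have modulus at most $\sqrt x$. The last claim is trivial for $\tau\le1$. Otherwise $q>8$, and the logarithmic derivative of the density on $(0,\tau]$ is at least $(q/2-1)/\tau-1/2\ge5/2$. A unit shift within this interval therefore at least doubles the density. ∎

**Lemma D.3** (Bang [13]). *For any real vectors $v_1,\dots,v_k$, some signed sum $u=\sum_i\varepsilon_iv_i$ satisfies $|\langle u,v_i\rangle|\ge\|v_i\|^2$ for all $i$.*

*Proof.* Choose the signs to maximize $\|u\|$, and expand $\|u-2\varepsilon_iv_i\|^2\le\|u\|^2$. ∎

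**Lemma D.4.** *Let $d\ge1$ and $d+s=o(k)$, and let $G=[g_1,\dots,g_k]\in\mathbb R^{m\times k}$ be standard Gaussian. Let $E$ be a random subspace of the range of $G$, of dimension at least $k-s$. Suppose that $(GO,E)$ has the law of $(G,E)$ for every orthogonal $O$. Then, with high probability, $E$ contains a $d$-dimensional subspace $U$ with $\min_i\|P_Ug_i\|^2\ge c_0$, where $c_0>0$ is absolute. If $d\ge\ln^2k$, then $c_0$ can be replaced by $(4-\epsilon')d$ for any fixed $\epsilon'>0$.*

*Proof.* For $h\le k-s$, let $U_h$ be a leading $h$-dimensional left singular subspace of $P_EG$, chosen as a function of $(GG^\top,E)$. Let $W_h\subseteq\mathbb R^k$ be the corresponding right singular subspace. By the assumed invariance, $W_h$ is uniformly distributed. Since $G-P_EG$ has rank at most $s$,
$$\|P_{U_h}g_i\|^2\ge\sigma_{h+s}^2(G)\,\|P_{W_h}e_i\|^2,$$
where $e_i$ is the $i$th coordinate vector. If $h\ge\ln^2k$, chi-square concentration gives $\|P_{W_h}e_i\|^2\ge(1-o(1))h/k$ for all $i$, with high probability.

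Since $m/k\to1$, the empirical law of $\sigma_i^2(G)/k$ converges in probability to the Marchenko–Pastur law, which has a positive density on $(0,4)$ and no atoms [16]. Hence $\sigma_{d+s}^2(G)\ge(4-o(1))k$. Taking $h=d$ proves the second claim.

Taking $h=\lfloor k/2\rfloor$ gives $\|P_Eg_i\|^2\ge ck$ for all $i$, with an absolute $c>0$. Apply Lemma D.3 to $v_i=P_Eg_i$. The resulting $u\in E$ has $|\langle u,g_i\rangle|\ge ck$, and $\|u\|^2\le k\sigma_1^2(G)\le5k^2$ with high probability. Any $d$-dimensional $U\subseteq E$ containing $u$ proves the first claim, with $c_0=c^2/5$. ∎

**Lemma D.5.** *For subspaces $N,N'$ of equal dimension with principal angles $\vartheta_i$, let $\Delta(N,N')=\prod_i(\sin\vartheta_i)^{-1}$.*

*(a) If $L\subseteq N$ and $L'\subseteq N'$ have dimension $q$ and $f$ is standard Gaussian, then*
$$\mathbb P\bigl(\|P_Lf\|^2\le\tau,\ \|P_{L'}f\|^2\le\tau\bigr)\le\Delta(N,N')\,\mathbb P(\chi_q^2\le\tau)^2 .$$

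*(b) If $N,N'$ are independent uniform $s$-dimensional subspaces of $\mathbb R^{h+s}$ and $h>3s$, then $\mathbb E\Delta^{2s}\le\exp(s^3/(h-3s))$.*

*Proof.* (a) We may assume $\Delta(N,N')<\infty$. Let $T,T'$ be orthonormal basis matrices for $L,L'$, and put $C=T'^\top T$. Given $T^\top f=z$, the vector $T'^\top f$ is Gaussian with mean $Cz$ and covariance $\Sigma=I-CC^\top$.

Anderson's inequality [14] states that translating a centered Gaussian cannot increase the mass of a symmetric convex set. We may therefore replace the mean by zero. Since $\Sigma\preceq I$, the centered density is pointwise at most $(\det\Sigma)^{-1/2}$ times the standard Gaussian density. Finally, $C$ is a compression of the corresponding matrix for $N,N'$, so its ordered singular values are no larger. Thus $(\det\Sigma)^{-1/2}\le\Delta(N,N')$.

(b) Take $N'$ to be spanned by the last $s$ coordinate vectors. Take $N$ to be the range of a Gaussian matrix with upper block $Z_1\in\mathbb R^{h\times s}$ and lower block $Z_2\in\mathbb R^{s\times s}$. Then
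$$\Delta^{-2}=\frac{\det(Z_1^\top Z_1)}{\det(Z_1^\top Z_1+Z_2^\top Z_2)}.$$
This is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}((h-i+1)/2,\,s/2)$ variables, $1\le i\le s$ [15, Section 8.4]. For $\xi\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha>s$,
$$\mathbb E\xi^{-s}=\prod_{v=1}^s\left(1+\frac\beta{\alpha-v}\right)\le\exp\frac{s\beta}{\alpha-s}.$$
Each of the $s$ beta variables therefore contributes at most $\exp(s^2/(h-3s))$. ∎
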